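# Value versus Structure Approximation of Most Probable Explanations in Randomly Perturbed Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explanation can be almost as probable as the most probable explanation (MPE) of a Bayesian network without resembling it. The known examples depend on finely tuned parameters. We ask whether the phenomenon disappears when each unobserved variable receives a small independent random bias. We consider binary networks of bounded degree whose probabilities are bounded away from 0 and 1. If the treewidth is bounded, even after deleting a small fraction of the nodes, the answer is yes: in expectation, all sufficiently good value approximations are close to the MPE. For planar networks the answer is no, at every noise level, for a suitable constant bound on the probabilities. Moreover, although these networks admit a value-approximation scheme, no polynomial-time algorithm gets an expected fraction $1/2+\varepsilon$ of their MPE right, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Among minor-closed classes of graphs, noise therefore turns value approximations into structure approximations exactly when the treewidth is bounded.

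## 1 Introduction

There are two ways for an explanation to approximate the most probable explanation of the evidence in a Bayesian network. A *value approximation* has nearly the same probability, and a *structure approximation* gives most variables the same values. Kwisthout [10] showed that the two notions can be far apart, and that structure approximation of MPE is intractable. His example separating them rests on a near-tie between two opposite explanations, and his reductions use probabilities 0 and 1.

Elicited or learned parameters are seldom tuned so finely. Suppose that the probabilities are bounded away from 0 and 1, and that each variable receives a small random bias, in the spirit of smoothed analysis [19]. A path can then no longer carry a value very far, because the accumulated bias eventually makes it profitable to break the path. One may thus hope that all very good explanations look alike. This would be particularly useful for planar networks, where value approximations are easy to compute [13].

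We determine for which minor-closed classes of graphs this hope is justified. For bounded treewidth it is, for any positive amount of noise (Theorem 1). This yields a structure-approximation algorithm for networks that are close to having bounded treewidth. For planar networks it is not, and structure approximation cannot even beat random guessing by a constant fraction, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Theorem 2). Both results concern binary networks of bounded degree. In Theorem 2 the bound on the probabilities depends on the noise level and the desired accuracy, but not on the size of the network.

Hardness of approximating solutions in Hamming distance goes back to work such as [6]. It was sharpened by Sheldon and Young [18], and recently by Zabokritskiy [20] for formulas with boundedly many occurrences of each variable. Kwisthout [11] related structure approximation to treewidth. These results concern unperturbed instances, and their reductions copy or encode values by means of exact constraints. On the positive side, Gamarnik, Goldberg and Weber [7] obtain approximation schemes when the noise is strong compared with the interactions. Lang et al. [12] treat noisy versions of instances that are assumed to be stable. Theorem 1 needs neither assumption. The property it establishes is a form of Aldous's asymptotic essential uniqueness [2].

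In physics our noise is known as a random field. On the square lattice it removes the influence of the boundary on spatial averages [1], and Dario, Harel and Peled [4] conjectured that the same holds for individual variables. Theorem 2 concerns general planar graphs and does not decide that conjecture.

Section 2 introduces the model. We treat bounded treewidth in Subsection 3.1 and planar networks in Subsection 3.2, and we conclude in Section 4.

## 2 Preliminaries

### 2.1 Bayesian networks and the MPE problem

All variables take the values $\pm1$. They are divided into an evidence set $\mathbf E$, with observed values $\mathbf e$, and an explanation set $\mathbf M$ of size $n$. Degree, planarity and treewidth refer to the underlying undirected graph of the network. A *$(\Delta,p)$-network* has maximum degree at most $\Delta$, and all its table entries lie in $[p,1-p]$.

Fix a noise level $\sigma>0$. For $v\in\mathbf M$, let the numbers $h_v$ be independent and uniform on $[-\sigma,\sigma]$. The *score* of an explanation is

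$$H(\mathbf m)=\ln\Pr(\mathbf m,\mathbf e)+\sum_{v\in\mathbf M}h_vm_v .$$

If $v$ has no parents, the noise shifts its prior log-odds by $2h_v$. In general it acts as weak soft evidence on $v$.

**Perturbed MPE**
**Instance:** A $(\Delta,p)$-network with evidence $\mathbf e$, and a noise vector $h$ drawn after the network has been chosen.
**Output:** The explanation $\mathbf m^*$ that maximizes $H$.

This maximizer is almost surely unique, as are the maximizers obtained after fixing some of the variables. An algorithm may read polynomially many leading bits of each $h_v$.

We call any function of a few variables a *term*. The *oscillation* of a function is its maximum minus its minimum. A sum of terms $\psi$ of oscillation at most $J$ can be represented by a network as follows. The variables become roots with uniform priors. Each term becomes a child of its variables, observed to be $+1$, an event to which we give probability $\frac12e^{\psi-\max\psi}$. The graph of this network is the incidence graph of variables and terms, and we can take $p=e^{-J}/2$. A *link of weight $K$* between $x$ and $y$ is the term $-K[x\ne y]$.

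### 2.2 Value versus structure approximation

Let $d_H$ be the Hamming distance. An *expected $\alpha$-structure approximation* is a polynomial-time algorithm, possibly randomized, whose output satisfies $\mathbb E\,d_H(\mathbf m,\mathbf m^*)\le\alpha n$ on every network in the class considered. The expectation is over the noise and the algorithm's coins. Guessing achieves $\alpha=1/2$.

**Definition 1.** An explanation is *$\delta$-good* if $H(\mathbf m)\ge H(\mathbf m^*)-\delta n$. We write $\mathrm{rad}_\delta$ for the largest distance from $\mathbf m^*$ to a $\delta$-good explanation.

If $\mathrm{rad}_\delta$ is small, then every $\delta$-good value approximation is a structure approximation. Without noise this fails already for a path of links, which has two opposite optima.

On planar $(\Delta,p)$-networks, a $\delta$-good explanation can be found in polynomial time for every fixed $\delta>0$. One deletes a small fraction of the nodes so as to leave components of bounded size [13], and optimizes each component separately.

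## 3 Structure approximation of perturbed MPE

### 3.1 Bounded treewidth

**Theorem 1.** *For all $\Delta,p,k$ and $\sigma,\varepsilon>0$ there is a $\delta>0$ with the following property. If a $(\Delta,p)$-network has treewidth at most $k$ after the deletion of a set $X$ of at most $\delta n$ nodes, then $\mathbb E\,\mathrm{rad}_\delta\le\varepsilon n$. If $X$ is given, these networks have an expected $\varepsilon$-structure approximation.*

The set $X$ may contain an arbitrary $(\Delta,p)$-network, so the treewidth of the whole network can be linear in $n$.

*Proof.* Put $B=(\Delta+1)\ln(1/p)$. This bounds the total oscillation of the log-tables that mention any one node. Let $H'$ be $H$ without the tables that mention a node of $X$. Every $\delta$-good explanation, including $\mathbf m^*$, is $(B+1)\delta$-good for $H'$. Given $X$, dynamic programming with bounded precision also finds an explanation that is $(B+1)\delta$-good for $H'$. By the triangle inequality, it suffices to find a $\delta'>0$ such that the radius of $H'$ at level $\delta'$ has expectation at most $\varepsilon n/2$.

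Join two variables if they occur together in a table of $H'$. This graph has bounded degree and bounded treewidth. By a theorem of Ding and Oporovski [5], its vertices can be partitioned into *bags* of bounded size $w$, arranged in a forest, such that every edge lies within a bag or between adjacent bags. We discard forest edges that carry no edge of the graph. The forest then has bounded degree $d$.

Root each tree, and let $V$ be a constant to be chosen later. Repeatedly mark a deepest bag whose remaining subtree has at least $V$ bags, and remove that subtree. Then close the set of marked bags under lowest common ancestors. At most $2n/V$ bags are marked. Each component of unmarked bags, called a *piece*, has fewer than $V$ bags and is adjacent to at most two marked bags. These form its *boundary*. A variable in a piece is *sensitive* if its value in the optimum of that piece depends on the assignment to the boundary.

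Let $\lambda$ be an integer exceeding $8wB/\sigma$. We claim that a variable $v$ at forest distance at least $t$ from all marked bags is sensitive with probability at most

$$2^{4w}\,(1-4^{-w\lambda})^{\lfloor t/\lambda\rfloor}.\tag{1}$$

It suffices to consider two boundary assignments that differ on only one bag $S_0$. There are at most $2^{4w}$ such pairs. Let $S_0,S_1,\dots,S_{t'}$ be the path from $S_0$ to the bag of $v$. Condition on the noise outside $S_1,\dots,S_{t'}$, and maximize over the other variables of the piece. What remains is the noise on the path plus a sum $\sum_jf_j(x_{S_{j-1}},x_{S_j})$. The $f_j$ are now fixed functions, each of oscillation at most $2wB$.

Take a segment of $\lambda$ consecutive bags among $S_1,\dots,S_{t'}$. Let $z$ be an assignment to it that maximizes the sum of the $f_j$ lying wholly inside it. With probability at least $4^{-w\lambda}$, we have $h_uz_u\ge\sigma/2$ for every variable $u$ of the segment. In that case, overwriting the segment by $z$ gains at least $\sigma$ per changed variable and loses at most $4wB$ at the two ends. So each of the two optima differs from $z$ in at most $4wB/\sigma$ variables. They therefore agree on a whole bag of the segment, and by uniqueness they agree at $v$. Disjoint segments give independent events, which proves (1).

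Call a piece *fragile* if, for some boundary assignment, two of its assignments have scores within $\zeta$ of each other. A union bound shows that this has probability at most $2^{2w}4^{wV}\zeta/\sigma$. Different pieces share no table. Hence a $\delta'$-good explanation is optimal, given its boundary values, on all but at most $\delta'n/\zeta$ of the pieces that are not fragile.

Such an explanation can thus differ from the optimum of $H'$ only in the following variables:

1. those at distance less than $t$ from a marked bag, of which there are at most $2nw(d+1)^t/V$;
2. the remaining sensitive variables;
3. those in fragile pieces;
4. at most $wV\delta'n/\zeta$ others.

Choose $t$, $V$, $\zeta$ and $\delta'$, in this order, so that each group has expected size at most $\varepsilon n/8$. ∎

### 3.2 Planar networks

**Theorem 2.** *There is an absolute constant $\Delta$ such that, for every $\sigma>0$ and $0<\varepsilon<1/2$, there is a $p>0$ for which the following hold.*

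*(a) Perturbed MPE on planar $(\Delta,p)$-networks has no expected $(1/2-\varepsilon)$-structure approximation, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*(b) For every $\delta>0$ there is a planar $(\Delta,p)$-network with $\mathbb E\,\mathrm{rad}_\delta\ge(1/2-\varepsilon)n$.*

*In the networks used, all unobserved variables are roots with uniform priors.*

The construction has three layers. *Wires* transmit a value across many other wires without accumulating noise. *Registers* store a value so that it can withstand large forces. An *amplifier* makes almost all variables of the network depend on a few stored values. A hard problem is then encoded in those few values.

We work at a small noise level $\sigma_0\le1/20$ and rescale at the end. The constants in Lemmas 1–3 do not depend on $\sigma_0$.

#### Wires

Let $\gamma$ be a sufficiently large absolute constant divisible by 10, and put $K=7\gamma$ and $\eta=\gamma^{-5}$. A wire has two end variables $s,s'$. A wire of order 0 is a link of weight $K$. A wire of order $t+1$ consists of five *branches* between its ends, built as follows.

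- A branch has $\gamma/10$ *strands*. A strand has new variables $z_0,\dots,z_\gamma$, and consecutive ones are joined by wires of order $t$.
- A branch has two *checks*, $-\frac K2[s\ne\prod z_0]$ and $-\frac K2[s'\ne\prod z_\gamma]$. The products range over its strands.

A wire of order $t$ has at most $\gamma^{3t}$ interior nodes. Recursive repetition is the classical device of Moore and Shannon [15], and splitting a value into parity shares is familiar from private circuits [9]. Here the shares allow a branch to change its value by flipping whichever strand is cheapest.

Let $W(s,s')$ be the maximum, over the interior variables, of the wire's terms plus its interior noise. The *bias* of such a function is $|W(+,+)-W(-,-)|$. Its *strength* is

$$\min_{s=s'}W(s,s')-\max_{s\ne s'}W(s,s').$$

A wire is *good* if its bias is at most 1 and its strength is at least $K$.

There is a set of interior variables which, when flipped together with both ends, leaves every term unchanged: take the first strand of each branch, recursively. Hence the law of $W$ is invariant under flipping both arguments.

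**Lemma 1.** *For a wire of any order, $W$ has oscillation at most $5K$, and the wire is good with probability at least $1-\eta$.*

*Proof.* Order 0 is trivial. For higher orders, flipping one end changes the value of a branch by at most $K/2$. This gives the oscillation bound. It also shows that every branch has strength at least $-K/2$.

We proceed by induction. Call a strand *clean* if its $\gamma$ wires are good. In any optimum of a branch, a clean strand has $z_0=\dots=z_\gamma$. Otherwise, setting all these variables to $z_0$ and reoptimizing the wires would gain at least $K-\gamma-2\sigma_0\gamma-K/2>0$.

Let $Y$ be the difference between the values of a strand in its two constant states. Then

$$Y=2h_{z_0}+\sum_{j=1}^{\gamma}(D_j+2h_{z_j}),$$

where $D_j=W_j(+,+)-W_j(-,-)$ for the $j$th wire. Given that the strand is clean, the summands are independent, identically distributed, symmetric, and bounded by $1.1$. So their sum can be written as $U-U'$, with $U,U'$ independent and identically distributed, of mean 0 and variance at most $\gamma$.

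With probability at least $3/4$, the variable $U$ lies in $[-2\sqrt\gamma,2\sqrt\gamma]$. Cover this range by at most $41\sqrt\gamma$ intervals of length $1/10$. By the Cauchy–Schwarz inequality,

$$\mathbb P(|U-U'|\le1/10)\ge\frac{9/16}{41\sqrt\gamma}.$$

Call a strand *quiet* if it is clean and $|Y|\le1/5$. Since a strand is clean with probability at least $3/4$, it is quiet with probability at least $1/(100\sqrt\gamma)$.

A branch with a quiet strand has bias at most $1/5$, because that strand can be flipped together with both ends. Suppose that all strands of this branch are moreover clean. An optimum with $s\ne s'$ then violates exactly one check, and flipping the corresponding end gains $K/2$. So the branch has strength at least $K/2-1/5$.

Bias is subadditive and strength is superadditive. The wire is therefore good if every branch has a quiet strand and at least four branches are entirely clean, since $4(K/2-1/5)-K/2\ge K$. The probability that this fails is at most

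$$5e^{-\sqrt\gamma/1000}+10(\gamma^2\eta/10)^2\le\eta.\qquad∎$$

**Lemma 2.** *Suppose a system is drawn in the plane with its wires represented by simple curves. Suppose that all crossings are between two distinct wires of the same order, and that each wire has order $t\ge1$ and at most $2^t$ crossings, where $t$ may depend on the wire. Then the system has a planar representation with the same score, obtained by merging some disjoint pairs of links.*

*Proof.* Expand each wire within a thin ribbon around its curve, with the checks near its ends. Its $\gamma/2$ strands run in parallel, and each is crossed at most $2^t\gamma/2$ times. Place the variables of each strand so that each of its $\gamma$ wires receives at most $2^{t-1}$ crossings. Repeat this down to order 0.

Every link is now crossed at most once, by a link belonging to a different original wire. Replace each crossing pair by its sum, a term on four variables, and put this term at the crossing point. ∎

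#### Registers

We use the standard fact that, for every number of vertices, there is a multigraph of absolutely bounded degree in which each set $S$ of at most half the vertices has at least $2|S|$ outgoing edges (see [8]).

A *register with $R$ terminals* has the following skeleton. Take $R$ complete binary trees of depth $\ell=\lceil\frac14\log_2R\rceil$, whose roots are the terminals. Put such an expander on the set of all their leaves. Every skeleton vertex is a variable. Tree edges are links of weight $K$, and expander edges are wires of any prescribed order. The skeleton has $O(R^{5/4})$ vertices and maximum degree at most an absolute constant $d$.

For an assignment $\tau$ to the terminals, let $\rho(\tau)$ be the best score of the register, including all its noise. Write $\rho(s)$ when all terminals equal $s$. The register is *sound* if

1. for every nonconstant $\tau$ there is an $s$ with $\rho(s)>\rho(\tau)+|\{j:\tau_j\ne s\}|$;
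2. $|\rho(+)-\rho(-)|\le R^{2/3}$.

**Lemma 3.** *For all sufficiently large $R$, a register is sound with probability at least $1-1/R$.*

*Proof.* Let $S$ be a set of skeleton vertices containing $a$ leaves and $b$ other vertices, where $a$ is at most half the number of leaves. At least $2a$ expander edges leave $S$. At least $2b-(a+b)$ tree edges lead from $S$ to children outside $S$. So at least $|S|$ edges leave $S$.

We claim that, with probability at least $1-1/(2R)$, every connected set $S$ containing a terminal touches at most $|S|/12$ wires that are not good. If $|S|\le\ell$, it touches no expander edge. For larger sets we use a Peierls argument. At most $(ed)^j$ connected sets of size $j$ contain a given terminal, and each violates the claim with probability at most $2^{dj}\eta^{j/12}$. As $\gamma$ is large, the product of these bounds is at most $2^{-9j}$. Summing over terminals and over $j>\ell$ gives at most $R\,2^{-9\ell}\le1/(2R)$.

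Assume that the claim holds, and take an optimum for a nonconstant $\tau$. Let $s$ be a majority value among the leaves. Let $S$ be a component of the set of skeleton vertices with value $-s$, and suppose that $S$ contains a terminal. Flip $S$ and reoptimize the wires. Each good outgoing edge gains at least $K$, each good internal edge loses at most 1, and each other edge touching $S$ loses at most $5K$. Allowing also for the noise on $S$, the gain is at least

$$K|S|-6K|S|/12-d|S|-|S|>|S|.$$

Flipping all such components proves property 1.

The difference $\rho(+)-\rho(-)$ has mean zero by symmetry. It depends on $O(R^{5/4})$ independent objects, namely the noise at each skeleton vertex and the noise vector inside each wire. By Lemma 1, changing one of these objects changes the difference by at most $10K$. By McDiarmid's bounded-differences inequality, property 2 fails with probability $e^{-\Omega(R^{1/12})}\le1/(2R)$. ∎

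We use registers to implement *logical* variables and terms. Each logical variable gets a register. A logical term of oscillation at most an integer $P$ is divided by $P$ and repeated $P$ times, each time on fresh terminals of the appropriate registers. Every terminal then occurs in at most one term outside its register, and that term has oscillation at most 1.

By property 1, the terminals of a sound register are unanimous in every optimum. This remains true if variables outside the register are fixed. On unanimous terminals, the copies of a logical term add up to exactly that term.

Each register will have an *owner*. All wires of one owner receive the same order, namely the base-2 logarithm of their number, rounded up. There is therefore an absolute integer $c$ such that an owner of at most $R$ registers, each with $R$ terminals, has at most $R^c$ variables in them.

#### The amplifier

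Put $\theta=\varepsilon^2/8$ and $g=2\cdot4^{7c}$. Take a complete $g$-ary tree of height $D$, with its leaves at height 0. A node of height $i$ has a *label* with $q_i$ possible values, stored in $\log_2q_i$ logical variables. Here $q_0=2$, and for $i\ge1$ the number $q_i$ is the least power of two that is at least $20i^2/\theta$. Thus $\sum_{i\ge1}1/q_i<\theta/12$. For $i\ge1$, put

$$Q_i=q_iq_{i-1}^{\,g},\qquad T_i=4^iT_0,\qquad P_i=2Q_i^2T_i,\qquad R_i=6Q_iP_i .$$

Since $Q_i$ grows polynomially in $i$, we can choose the integer $T_0$ so that, for all $i\ge1$, Lemma 3 applies to $R_i$ and

$$3Q_iR_i^{2/3}\le\theta T_i.\tag{2}$$

Let $u$ be a node of height $i\ge1$. For each label $a$ of $u$ and each tuple $b$ of labels of its children, draw an independent standard Gumbel variable $G_u(a,b)$, with distribution function $\exp(-e^{-x})$. These $Q_i$ numbers form the *table* of $u$. They will be parameters of the network, drawn before the noise.

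To implement the table, introduce a logical variable $z_\omega$ for every nonempty possible prefix $\omega$ of the bit string $(a,b)$. It is meant to indicate that $(a,b)$ starts with $\omega$. Its intended value is determined by the indicator of the preceding prefix, if any, and one label bit. A term on at most three logical variables subtracts $P_i$ if this definition is violated. For each full string $\omega$, add the term $T_iG_u(\omega)[z_\omega=+1]$, with $G_u(\omega)$ truncated to $[-Q_i,Q_i]$.

This gives fewer than $3Q_i$ terms, and we implement each with $P_i$ copies. The node $u$ owns the registers of its indicators and of its *children's* labels. There are at most $3Q_i$ of them. Each has $R_i$ terminals, which suffices for the terms of both $u$ and the child concerned.

For each leaf, attach to one terminal of its label a *tail*: a path of $V$ new variables joined by links of weight 1. The tails contain $N=Vg^D$ variables in all. The registers owned by tree nodes contain at most

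$$\sum_{i=1}^Dg^{D-i}R_i^c\le g^D\sum_{i\ge1}(12Q_i^3T_0)^c\,2^{-i}=Cg^D$$

variables, where $C$ depends on neither $D$ nor $V$. We take $V=\lceil(C+1)/\theta\rceil$ and $\sigma_0=1/(20V)$. Since $2\sigma_0V<1$, a tail copies its terminal in every optimum.

The *subsystem* of a leaf is its tail. The subsystem of any other node consists of its term copies, the registers it owns, and the subsystems of its children. Let $\mu_u(a)$ be the best score of the subsystem of $u$ when the terminals of its label are fixed unanimously to $a$. For the root, let $y^a\in\{\pm1\}^N$ be the values of the tail variables in this optimum.

**Lemma 4.** *For distinct root labels $a,a'$ we have $\mathbb E\langle y^a,y^{a'}\rangle\le\theta N$. The expectation is over the tables and the noise.*

*Proof.* Call a node $u$ of height $i\ge1$ *regular* if all the registers it owns are sound and none of its table entries is truncated. This fails with probability at most $3Q_i/R_i+2Q_ie^{-Q_i}\le2/q_i$.

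At a regular node, the owned registers are unanimous in every optimum. The indicators are also correct, since otherwise correcting all of them would gain at least $P_i-Q_i^2T_i-\theta T_i>0$. Consequently

$$\mu_u(a)=\max_b\Big(T_iG_u(a,b)+\xi_u(a,b)+\sum_{j=1}^g\mu_{v_j}(b_j)\Big).\tag{3}$$

Here $v_1,\dots,v_g$ are the children of $u$, and $\xi_u(a,b)$ is the sum of the values $\rho(\pm)$ of the owned registers at the signs determined by $(a,b)$. The function $\xi_u$ depends only on the noise. By (2), its oscillation is at most $\theta T_i$. Equation (3) does not require the children to be regular.

Fix a leaf $u_0$ with ancestors $u_1,\dots,u_D$. Condition on all the noise and on the tables off this path. Assume that the registers owned by $u_1,\dots,u_D$ are sound. We define an ideal process along the path. Let $F_0=\mu_{u_0}$. Define $F_i(a)$ by the right-hand side of (3) at $u_i$, using the untruncated table and using $F_{i-1}$ in place of $\mu_{u_{i-1}}$. Let $\beta_i(a)$ be the label of $u_{i-1}$ in the maximizing tuple. If $u_1,\dots,u_D$ are all regular, then the leaf's tail in $y^a$ has the value $\beta_1\circ\dots\circ\beta_D(a)$.

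We use the Gumbel-max identity (see [14]). For constants $c_b$ and independent standard Gumbel variables $G_b$, the maximizer of $c_b+G_b$ has law proportional to $e^{c_b}$. It is independent of the maximum, which equals $\ln\sum_be^{c_b}$ plus a standard Gumbel variable.

Apply this successively at heights $1,\dots,D$, and note that different labels $a$ use different table entries. We obtain two facts.

- We have $F_i(a)/T_i=\Gamma_{i,a}+\ln Z_{i,a}$. For fixed $i$, the $\Gamma_{i,a}$ are independent standard Gumbel variables, and the function $a\mapsto\ln Z_{i,a}$ has oscillation at most $\theta$.
- Given all the $F_i$, all the $\beta_i(a)$ are independent. The law of $\beta_i(a)$ is proportional to $\exp(F_{i-1}(\cdot)/T_i)$ times a factor whose logarithm has oscillation at most $\theta$.

Let $i\ge2$, and write $q=q_{i-1}$ and $E_b=\exp(\Gamma_{i-1,b}/4)$. Since $T_i=4T_{i-1}$, the two facts give

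$$\mathbb P(\beta_i(a)=b\mid F)\le e^{5\theta/4}\,\frac{E_b}{\sum_{b'}E_{b'}} .$$

By Jensen's inequality, $(\sum_bE_b)^{-2}\le q^{-3}\sum_bE_b^{-2}$. Moreover, $\mathbb E[E_b^2]\,\mathbb E[E_b^{-2}]=\sqrt\pi\cdot\sqrt\pi/2=\pi/2$. Hence

$$\mathbb E\,\frac{\sum_bE_b^2}{(\sum_bE_b)^2}\le\frac{\pi}{2q}.$$

Follow the two sequences of labels down from $a$ and from $a'$. The probability that they first coincide at height $i-1\ge1$ is at most $e^{5\theta/2}\pi/(2q_{i-1})\le3/q_{i-1}$.

If they are still distinct at height 1, the two leaf values are conditionally independent. The oscillation of $F_0$ is at most $1\le\theta T_1$, so each leaf value has conditional mean at most $\tanh\theta\le\theta$ in absolute value.

Finally, irregular paths change the expected product of the leaf values by at most twice their probability. The expected product is therefore at most

$$\theta^2+\sum_{i\ge1}\frac3{q_i}+2\sum_{i\ge1}\frac2{q_i}\le\theta .$$

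Summing over all tail variables completes the proof. ∎

#### The reduction

*Proof (of Theorem 2).* Put $L=\lceil1/\theta\rceil$. Let $\phi_0,\dots,\phi_{L-1}$ be Boolean formulas, at least one of which is satisfiable, and let $j^*$ be the least index of a satisfiable one. Identify root labels with the integers $0,\dots,q_D-1$, and note that $q_D\ge L$.

Construct a 3-CNF formula $\Phi(a,z)$ that can be satisfied with root label $a$ exactly when $a<L$ and $\phi_a$ is satisfiable. Let $\nu$ be a polynomial bound on its numbers of variables and clauses, depending only on the input length. Take the least $D$ with

$$2^D\ge(120\,\nu Q_D^3T_0)^{7c}.$$

Then $D=O(\log\nu)$. The label has only $O(\log D)$ bits, so $\nu$ can be fixed in advance.

Put $\Lambda=(10\nu R_D)^6$. The *core* has the logical score

$$-\Lambda a-q_D\Lambda\cdot(\text{number of violated clauses of }\Phi).$$

This is a sum of at most $2\nu$ terms, and we implement each with $q_D\Lambda$ copies. The core owns the registers of all variables of $\Phi$, including the root label. Each has $R_*=3\nu q_D\Lambda\le(10\nu R_D)^7$ terminals. By the choice of $D$, the core has at most $R_*^c\le g^D$ variables. Thus $N\le n\le(1+\theta)N$, and $n$ is polynomial in $\nu$.

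*The optimum.* With probability at least $1-\nu/R_*\ge1-\theta/2$, all core registers are sound. The label $j^*$, with a satisfying $z$, beats every assignment with another label by at least $\Lambda$ in logical score. The core registers can offset at most $\nu R_*^{2/3}$ of this. The root's subsystem can offset at most $R_D$, because it meets the core in at most $R_D$ terms of oscillation at most 1. As $\nu R_*^{2/3}+R_D<\Lambda$, the optimum has root label $j^*$, and its tail part is $y^{j^*}$.

*Planarity.* The owners form a tree, with the core above the root. Represent the owners by disjoint discs, and the edges of this tree by disjoint corridors.

Remove the expander wires for a moment. Each remaining component is a tree. It consists of one binary tree, possibly with a tail, or of up to three binary trees whose terminals share a term. Its binary trees belong to one owner or to two adjacent owners. Draw the component beside its disc in the first case, and in the corridor in the second case. Place every leaf of a binary tree on the boundary of its owner's disc.

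Now draw the wires as chords of the discs, slightly perturbed into general position, so that two of them cross at most once. By our choice of orders, Lemma 2 applies. The resulting incidence graph is planar, its degree is bounded by an absolute constant $\Delta$, and every term has oscillation at most $2K$.

*The network.* Multiply all terms by $\sigma/\sigma_0$, so that the construction works at noise level $\sigma$. Subsection 2.1 then gives a planar $(\Delta,p)$-network with $p=\frac14e^{-2K\sigma/\sigma_0}$, even after its probabilities are rounded to $5n$ bits. Rounding changes scores by $O(n2^{-5n})$. A union bound over pairs of explanations shows that all scores are more than $2^{-3n}$ apart, except with probability $O(2^{-n})$. For large inputs, the tail part of $\mathbf m^*$ therefore equals $y^{j^*}$ with probability at least $1-\theta$.

*Part (b).* Choose formulas with $j^*=0$. When the optimum is as just described, replace the root's subsystem by its optimum for label 1, leaving the core unchanged. Before rescaling and rounding, this loses at most $2R_D$. Since $R_D=o(g^D)$, the new explanation is $\delta$-good for large $D$. By Lemma 4,

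$$\mathbb E\,\mathrm{rad}_\delta\ge(1-\theta)N/2-\theta N\ge(1/2-\varepsilon)n .$$

Some fixed choice of the tables achieves this bound.

*Part (a).* Suppose that $A$ is an expected $(1/2-\varepsilon)$-structure approximation, and let $x$ be the tail part of its output. For $0\le j<L$, put $c_j=\mathbb E\langle x,y^j\rangle/N$, where the expectation is over the tables, the noise and the coins of $A$.

The full output of $A$ has expected inner product at least $2\varepsilon n$ with $\mathbf m^*$. Discarding the variables outside the tails costs at most $\theta N$. Replacing the tail part of $\mathbf m^*$ by $y^{j^*}$ costs at most $2\theta N$. Hence

$$c_{j^*}\ge2\varepsilon-3\theta>3\varepsilon/2 .$$

On the other hand, the Cauchy–Schwarz inequality and Lemma 4 give

$$\min_jc_j\le\frac{\mathbb E\,\big\|\sum_{j<L}y^j\big\|}{L\sqrt N}\le\sqrt{1/L+\theta}\le\varepsilon/2 .$$

So if we estimate every $c_j$ with error less than $\varepsilon/2$, the smallest estimate belongs to an index other than $j^*$.

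The amplifier and the vectors $y^j$ do not depend on the formulas, apart from their length. Consider independent samples consisting of the rounded amplifier, enough bits of noise for the amplifier and the core, the coins of $A$, and $y^0,\dots,y^{L-1}$. By Hoeffding's inequality and a union bound, some polynomial-size list of samples gives the required estimates for all inputs of a given length. We hardwire this list, together with the expanders and the constants. The result is a polynomial-size circuit that, given $L$ formulas of which at least one is satisfiable, names an index that is *not* the first satisfiable one.

It remains to apply prefix elimination, a technique from the study of membership comparability [16] that is also used in [20]. Given a formula $\phi$, maintain a sorted list of prefixes of assignments, all of the same length, starting with the empty prefix. In each round, extend every prefix in both ways. Then, while at least $L$ prefixes remain, apply the circuit to the restrictions of $\phi$ by the first $L$ of them, and delete the prefix it names.

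If $\phi$ is satisfiable, the prefix of its lexicographically first solution is never deleted. Indeed, whenever this prefix is among the $L$ submitted, it gives the first satisfiable restriction. After the last round we test the fewer than $L$ remaining assignments. Thus satisfiability has polynomial-size circuits. ∎

**Corollary 1.** *For a minor-closed class $\mathcal C$ of graphs, the following are equivalent.*

1. *The graphs in $\mathcal C$ have bounded treewidth.*
2. *For all $\Delta,p$ and $\sigma,\varepsilon>0$ there is a $\delta>0$ such that $\mathbb E\,\mathrm{rad}_\delta\le\varepsilon n$ for every $(\Delta,p)$-network whose graph is in $\mathcal C$.*

*Proof.* A minor-closed class of unbounded treewidth contains every planar graph [17]. Apply Theorems 1 and 2(b). ∎

## 4 Conclusion

We asked whether a little noise makes probable explanations resemble the most probable one. For binary networks with bounded degree and probabilities bounded away from 0 and 1, it does so at bounded treewidth, and in no minor-closed class of unbounded treewidth. Planar networks already separate the two kinds of approximation, assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. They have a value-approximation scheme [3, 13], while structure approximation is essentially no better than guessing. Neither deterministic tables nor finely balanced priors are needed for this intractability.

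Several questions remain. The degree $\Delta$ in Theorem 2 is very large, and the reduction is non-uniform because it needs the vectors $y^j$ as advice. The proof also depends on the noise model in two places. Registers use the fact that the noise is bounded. Lemma 2 uses the fact that only single variables are perturbed, since perturbing the table of a crossing node would couple the two wires that meet there. We do not know whether the hardness result extends to Gaussian noise, to perturbations of every table entry, or to square grids.
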